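# You Only Count Twice

Claude

*Autonomous unpublished manuscript*

### Transposing Linear B Programs by Counting Wires

**Abstract.** Radul et al. assemble reverse-mode automatic differentiation from forward mode, unzipping, and transposition. Their central theorem says that the transpose of a well-typed linear expression is well typed, computes the adjoint, and does no extra work once inputs and outputs are accounted for. We give a short proof in their setting: a first-order language without branching or recursion, exact arithmetic, and their cost model. One pass over the rules shows that transposition reverses the wires of a circuit. Adding up weights on the wires, once by tails and once by heads, then gives both the work bound and the adjoint identity. The typing claim is false for one rule as published, so we amend that rule at zero cost. We also show that the published rules can grow code quadratically, and give a variant whose output has linear size when types are named by synonyms.

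## 1 Introduction

Reverse-mode automatic differentiation (AD) computes a whole gradient for a constant multiple of the cost of the function. Radul et al. [2023] explain this by splitting it into three program transformations: differentiate forward, unzip the linear part from the rest, and transpose the linear part. The first step is classical and the second rearranges code. The third runs a program backward, and it is the subject of their main theorem (Theorem 7.1 there).

That theorem makes three claims, about typing, work, and adjointness. Each is proved by its own induction over the transposition rules, with a separate lemma to pay for dead code. Yet the last two claims have the same shape: each balances a sum over the inputs against a sum over the outputs. Could one argument give both?

It can. A linear scalar is produced once and consumed once, so it is a wire with two ends. Any quantity carried by the wires can be totalled at either end. Carrying the number 1 gives the work bound. Carrying tangent times cotangent gives adjointness. This is the idea behind the classical transposition principle for circuits (Section 7), and the cost model of Radul et al. turns out to fit it exactly.

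Our contributions are the following.

- We prove the transposition theorem for their first-order, recursion-free language, over exact reals and in their cost model (Sections 2–4). All five linear operations become one kind of gate, so no rule needs a calculation of its own. The dead-code lemma becomes an instance of the theorem, and we identify the exact slack in the work bound.
- We show that the published rule for `drop` can produce ill-typed code, and amend it with padding that costs nothing (Section 4.1). The claims about work and adjointness hold with or without the padding.
- We show that the published rule for `let` can grow code quadratically. We give a variant that satisfies the same theorem and has linear size under the conventions of Section 6.

Section 5 supplies the routine arguments for forward mode and unzipping, given correct derivative rules of bounded cost. The proof of the main theorem does not use Sections 5 and 6.

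## 2 Preliminaries

### 2.1 Circuits

A *circuit* $C$ is a finite directed acyclic multigraph. Its edges are *wires*, and its vertices are *inputs*, *outputs*, and *gates*. Each of the $L_{\rm in}$ inputs touches one wire, which leaves it. Each of the $L_{\rm out}$ outputs touches one wire, which enters it.

A gate $g$ has $p_g\ge0$ entering wires, $q_g\ge0$ leaving wires, and a real coefficient $c_g$. It adds the entering values, multiplies by $c_g$, and puts the result on every leaving wire. We write $C(\dot x)$ for the output values on input $\dot x$. The *price* of $C$ is

$$\|C\|=\sum_g\max(p_g-q_g,\,0).$$

The *mirror* $C^{\mathsf T}$ has every wire reversed and the same coefficients.

### 2.2 Counting Twice

**Lemma 2.1.** For every circuit $C$, and all values $\dot x$ for its inputs and $\ddot x$ for its outputs,

$$\|C^{\mathsf T}\|+L_{\rm in}=\|C\|+L_{\rm out},\qquad \langle\dot x,\,C^{\mathsf T}(\ddot x)\rangle=\langle C(\dot x),\,\ddot x\rangle.$$

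*Proof.* Give each wire a weight, and let $\varphi(S)$ be the total weight of a set $S$ of wires. Grouping the wires by tail, and then by head, gives

$$\varphi(\text{input wires})+\sum_g\varphi(\text{wires leaving }g)=\varphi(\text{output wires})+\sum_g\varphi(\text{wires entering }g).\tag{1}$$

With all weights 1, this reads $L_{\rm in}+\sum q_g=L_{\rm out}+\sum p_g$. Subtracting $\sum\min(p_g,q_g)$ from both sides leaves the first identity.

Now weight each wire by the product of its *tangent*, its value when $C$ runs on $\dot x$, and its *cotangent*, its value when $C^{\mathsf T}$ runs on $\ddot x$. At a gate $g$, let $A$ be the sum of the entering tangents and $B$ the sum of the leaving cotangents. Every leaving wire has tangent $c_gA$, and every entering wire has cotangent $c_gB$. So $g$ contributes $c_gAB$ to each side of (1). Cancelling these terms leaves the second identity. ∎

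## 3 Language

We recall Linear A and its sublanguage Linear B from Radul et al. A **dot** marks a linear variable and a **double dot** its cotangent. A **semicolon** puts non-linear things on the left and linear things on the right. A letter in a binder, argument, or return position may stand for a list. We write $e[x;\dot x]$ for the results of $e$ when its free variables have values $x;\dot x$.

### 3.1 Syntax

A type is $\mathbb R$ or a possibly empty tuple of types. Expressions may return several results.

$$
\begin{aligned}
e::={}&(v;\dot v)\mid \mathtt{let}\ (v;\dot v)=e_1\ \mathtt{in}\ e_2\mid f(v;\dot v)\mid \mathrm{drop}(e)\\
\mid{}&\mathtt{let}\ {\otimes}w=v\ \mathtt{in}\ e\mid \mathtt{let}\ {\otimes}\dot w=\dot v\ \mathtt{in}\ e&&\text{unpacking}\\
\mid{}&v\mid \text{literal}\mid{\otimes}v\mid \mathrm{op}(v)&&\text{non-linear leaves}\\
\mid{}&\dot v\mid 0_\tau\mid{\otimes}\dot v\mid \dot v_1+\dot v_2\mid a*\dot v\mid \mathrm{dup}(\dot v)&&\text{linear leaves}
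\end{aligned}
$$

Here $\mathrm{op}$ ranges over real primitives such as $\sin$, and $a$ is a non-linear real variable. The linear operations act coordinatewise at any type: $\mathrm{dup}$ returns two copies, and $\mathrm{drop}$ returns nothing. Arithmetic is exact.

A program is a list of function definitions, each calling only earlier ones. We keep bound names distinct, and we nest expressions where the grammar would require an extra `let`. For inductions, a call counts as larger than the body of its function. This order is well founded because there is no recursion.

### 3.2 Typing

An expression is *well typed in* $\Gamma;\dot\Gamma$ if operands and binders have matching types and $\Gamma;\dot\Gamma$ lists exactly its free variables. In addition, every non-linear variable must be used at least once, and every linear variable exactly once.

In Linear B, every expression and function body has one of two kinds.

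- A *non-linear* expression reads no linear variables and has no linear results.
- A *linear* expression has no non-linear results.

An expression that fits both descriptions may be given either kind, except that $\mathrm{drop}(e)$ has the kind of $e$. For a linear expression, $L_{\rm in}$ and $L_{\rm out}$ count the scalars in its free linear variables and in its results.

### 3.3 Cost Model

The work $\mathcal W[e]$ is determined by the syntax and types.

- A non-linear primitive costs 1.
- Linear addition and scaling cost 1 per scalar of the result.
- $\mathrm{drop}(e)$ costs $\mathcal W[e]$, plus 1 per scalar that $e$ returns.
- A `let` costs the sum of its parts, and a call costs as much as the function body.
- Everything else is free.

### 3.4 The Circuit of an Expression

Fix a well-typed Linear B expression $\dot e$ with only linear results, and values $x$ for its free non-linear variables. We draw a circuit $C$ with one input per free linear scalar and one output per result scalar.

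**Wiring.** A return, variable, or tuple constructor is drawn as bare wires. A non-linear expression is not drawn.

**Operations.** Each of $0$, $+$, $\mathrm{dup}$, and $*$ is drawn as one gate per scalar of its type. A linear $\mathrm{drop}(d)$ is drawn as one gate on each of its inputs, and $d$ itself is not drawn.

| | $0$ | $\mathrm{drop}$ | $+$ | $\mathrm{dup}$ | $a*{}$ |
|---|---|---|---|---|---|
| $(p,q)$ | $(0,1)$ | $(1,0)$ | $(2,1)$ | $(1,2)$ | $(1,1)$ |
| $c$ | $1$ | $1$ | $1$ | $1$ | value of $a$ |

**Binders.** For $\mathtt{let}\ (;\dot v)=\dot e_1\ \mathtt{in}\ \dot e_2$, draw both parts and splice the output wires of the first to the input wires for $\dot v$ in the second. For a non-linear `let`, an unpacking, or a call, draw the body, with its non-linear variables at their values and its inputs renamed as needed.

Each linear variable is used exactly once, so each input has exactly one wire and the splices make sense. The clauses follow the evaluation of $\dot e$, so

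$$\dot e[x;\dot x]=C(\dot x),\qquad \mathcal W[\dot e]=\|C\|+K+D.\tag{2}$$

The price $\|C\|$ charges 1 for each addition gate and each drop gate. The other two terms collect the remaining charges:

- $K$ is the cost of the scalings and non-linear expressions met while drawing.
- $D$ is the sum of $\mathcal W[\mathrm{drop}(d)]-L_{\rm in}(d)$ over the linear drops met while drawing.

Dropping a variable contributes 0 to $D$.

## 4 Transposition

### 4.1 Details

Let $\dot\Delta$ be an ordering of the free linear variables of $\dot e$. Let $\ddot\Delta$ list fresh variables $\ddot r$, one for each result of $\dot e$ and of the same type. The transpose $\ddot e=\mathcal T(\dot\Delta,\ddot\Delta\mid\dot e)$ reads $\ddot r$ and returns a cotangent for each variable of $\dot\Delta$.

| Rule | $\dot e$ | $\ddot e$ |
|---|---|---|
| TRet | $(;\dot v)$ | $(;\ddot r)$ |
| TLinVar | $\dot v$ | $\ddot r$ |
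| TLinTup | ${\otimes}\dot v$ | $\mathtt{let}\ {\otimes}\ddot v=\ddot r\ \mathtt{in}\ (;\ddot v)$ |
| TLinZero | $0_\tau$ | $\mathrm{drop}(\ddot r)$ |
| TLinAdd | $\dot v_1+\dot v_2$ | $\mathrm{dup}(\ddot r)$ |
| TDup | $\mathrm{dup}(\dot v)$ | $\ddot r_1+\ddot r_2$ |
| TLinMul | $a*\dot v$ | $a*\ddot r$ |
| TDropLin | $\mathrm{drop}(d)$, $d$ linear | $(;0,\dots,0)$, padded as below |
| TLetLin | $\mathtt{let}\ (;\dot v)=\dot e_1\ \mathtt{in}\ \dot e_2$ | $\mathtt{let}\ (;\ddot w,\ddot v)=\ddot e_2\ \mathtt{in}\ (;\ddot e_1,\ddot w)$ |
| TLinUnpack | $\mathtt{let}\ {\otimes}\dot v=\dot u\ \mathtt{in}\ \dot e_2$ | $\mathtt{let}\ (;\ddot w,\ddot v)=\ddot e_2\ \mathtt{in}\ (;{\otimes}\ddot v,\ddot w)$ |
| TLetNonLin | $\mathtt{let}\ (v;)=e\ \mathtt{in}\ \dot e_2$, $v$ non-empty | $\mathtt{let}\ (v;)=e\ \mathtt{in}\ \ddot e_2$ |
| TUnpack | $\mathtt{let}\ {\otimes}v=u\ \mathtt{in}\ \dot e_2$ | $\mathtt{let}\ {\otimes}v=u\ \mathtt{in}\ \ddot e_2$ |
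| TApp | $f(v;\dot v)$ | $f^{\mathcal T}(v;\ddot r)$ |
| TNonLin | non-linear $e$ | $e$ |

Here $\ddot e_2$ is the transpose of $\dot e_2$ reading $\ddot r$, and $\ddot e_1$ is the transpose of $\dot e_1$ reading $\ddot v$. The list $\ddot w$ holds the cotangents of the free linear variables of $\dot e_2$ other than $\dot v$. The body of $f^{\mathcal T}$ is the transpose of the body of $f$. Results are put in the order $\dot\Delta$ by lets and returns, which are free.

**One amendment.** These are the rules of Radul et al., except for the padding. Their TDropLin emits only the zeros, which can break typing. It sends

$$\mathtt{let}\ (a;)=\sin(b)\ \mathtt{in}\ \mathrm{drop}(a*\dot v)\qquad\text{to}\qquad\mathtt{let}\ (a;)=\sin(b)\ \mathtt{in}\ (;0),$$

where $a$ is never used.

The language already offers a free way to use a variable. For real $a$, let $\mathrm{use}(a)=\mathrm{drop}(a*0_{\otimes()})$. This scales and drops an empty tuple, so it has no gates and costs nothing. For a tuple, $\mathrm{use}$ unpacks it and uses each component. We pad TDropLin by putting $\mathtt{let}\ (;)=\mathrm{use}(a)\ \mathtt{in}$ before the zeros, for each free non-linear variable $a$ of $d$.

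### 4.2 Formalization

**Theorem 4.1. The transpose is well typed, amortizes its work, and is the adjoint.** Let $\dot e$ have only linear results and be well typed in $\Gamma;\dot\Gamma$, within a well-typed Linear B program. Take $\dot\Delta$, $\ddot\Delta$ and the padded rules as above. Then:

1. $\ddot e=\mathcal T(\dot\Delta,\ddot\Delta\mid\dot e)$ exists, is well typed in $\Gamma;\ddot\Delta$ in Linear B, and has linear results matching $\dot\Delta$.
2. $\mathcal W[\ddot e]+L_{\rm in}\le\mathcal W[\dot e]+L_{\rm out}$, and the two sides differ by exactly $D$.
3. $\langle\dot x,\ddot e[x;\ddot x]\rangle=\langle\dot e[x;\dot x],\ddot x\rangle$ for all well-typed values $x,\dot x,\ddot x$.

In particular, Claim 2 is an equality when linear $\mathrm{drop}$ is applied only to variables. The padding affects neither values nor work, so Claims 2 and 3 also hold for the rules as published. So does Claim 1, if unused non-linear variables are tolerated.

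We inspect the rules only once, to prove the following.

**Lemma 4.2.** Claim 1 holds. Moreover, for every $x$, the circuit of $\ddot e$ is the mirror of the circuit of $\dot e$, with the same $K$ and with $D=0$.

*Proof.* The rules cover every Linear B form without non-linear results, and they recurse only on such forms. So $\ddot e$ exists. It lies in Linear B because everything in it is either copied or has only linear results.

Every rule keeps its free non-linear variables, TDropLin by means of the padding. Hence the non-linear environment is still $\Gamma$, and every non-linear binder is still used. The scalings and non-linear expressions met while drawing are kept once each, so $K$ is unchanged. Apart from the padding, the rules drop only variables, so $D=0$.

It remains to check the linear typing and the wires, by induction on $\dot e$.

*Wiring.* TRet, TLinVar, and TLinTup send each scalar of $\ddot r$ back to the input that supplied that result. TNonLin has no wires on either side.

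*Operations.* The next five rules exchange $0$ with $\mathrm{drop}$, exchange $+$ with $\mathrm{dup}$, and keep $a*{}$. Each reads $\ddot r$ once and returns the types in $\dot\Delta$. By the table in Section 3.4, each swaps $p$ with $q$ and keeps $c$.

*Linear binders.* In TLetLin, the inductive hypothesis says that $\ddot e_2$ reads $\ddot r$ once and returns $\ddot w,\ddot v$, and that $\ddot e_1$ reads $\ddot v$ once. The list $\ddot w$ is returned, so $\ddot e$ is well typed. Both parts see the same non-linear values as before, so their circuits are the mirrors of the original ones. They are spliced along $\ddot v$, which is the original splice in the opposite direction. TLinUnpack is the same, with bare wires in place of $\dot e_1$ and $\ddot e_1$.

*Non-linear binders and calls.* TLetNonLin, TUnpack, and TApp give the transposed body the same non-linear values as the original body. They add no wires, so the inductive hypothesis for the body applies directly. ∎

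*Proof of Claims 2 and 3.* Let $C$ be the circuit of $\dot e$. By (2) and Lemma 4.2, $\dot e$ computes $C$ and $\ddot e$ computes $C^{\mathsf T}$. Claim 3 is therefore the second identity of Lemma 2.1. The first identity gives

$$\mathcal W[\ddot e]+L_{\rm in}=\|C^{\mathsf T}\|+K+L_{\rm in}=\|C\|+K+L_{\rm out}=\mathcal W[\dot e]+L_{\rm out}-D.$$

Each term of $D$ equals $\mathcal W[d]+L_{\rm out}(d)-L_{\rm in}(d)$ for an expression $d$ smaller than $\dot e$. By induction we may apply Claim 2 to $d$. It says that this term is at least the work of the transpose of $d$, so $D\ge0$. ∎

**Corollary 4.3.** Transposing $\dot e$ twice preserves its results and lowers its work by exactly $D\ge0$.

*Proof.* Mirroring twice restores $C$. Apply (2) and Lemma 4.2. ∎

## 5 Automatic Differentiation and Unzipping

For completeness, we now connect Theorem 4.1 to gradients. The transformations are those of Radul et al., and the two arguments are the usual ones.

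### 5.1 Forward Mode

The transformation $\mathcal J$ acts on programs with no linear syntax. It gives each variable $v$ a tangent $\dot v$ of the same type, and inserts dups so that each occurrence of $v$ has its own copy of $\dot v$. Returns, lets, tuples, unpackings, calls, and drops treat the tangents as they treat the original values. A literal has tangent $0$. A primitive is replaced by its derivative rule, such as $(\sin(v);\cos(v)*\dot v)$.

**Theorem 5.1. Forward mode computes directional derivatives.** Suppose that every primitive is differentiable and has a correct, well-typed derivative rule of cost at most $c$, where $c\ge2$. If $e$ is well typed and neither it nor its callees have linear syntax, then $\mathcal J(e)$ is well typed. It returns the results of $e$ and their derivatives in the direction $\dot x$, with work at most $c\,\mathcal W[e]$.

*Proof.* Every variable occurs at least once, so after the dups every tangent is used exactly once. The original values are computed as before. Throughout the run, each tangent is the directional derivative of the value it accompanies. This holds for inputs and literals, moving and copying preserve it, and primitives preserve it by the chain rule. Dups are free, the charge for a drop doubles, and the charge for a primitive grows at most $c$-fold. ∎

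### 5.2 Unzipping

The transformation $\mathcal U$ splits an expression $e$ in two.

- The *residual* is $e$ with its non-linear binders, results, and leaves erased. Its free non-linear variables form the *tape*.
- The *partial* is $e$ with its linear binders, results, and leaves erased, and its bindings hoisted into one sequence in execution order. It returns the tape along with its results.

An erased leaf becomes $(;)$, and a drop appears on both sides. Function bodies are split in the same way, with the tape packed in one tuple. A call becomes a call to the callee's partial, which binds that tuple, and a call to the callee's residual, which reads it.

**Theorem 5.2. Unzipping preserves typing, results, and work.** Let $e$ be well typed in $\Gamma;\dot\Gamma$ in Linear A. Its partial is well typed in $\Gamma;\varnothing$, and its residual is well typed in the tape and $\dot\Gamma$, both in Linear B. Running the partial and then the residual gives the results of $e$, with the same work.

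*Proof.* By induction on the list of definitions, we may replace each call by its two halves.

Non-linear operations read no linear variables, and names are distinct. So erasing and hoisting leave every non-linear variable with its old value. The residual therefore performs the linear operations of $e$ on the same operands. Each leaf and half-call runs on exactly one side, and the charge for a drop is divided between the sides, so the work is unchanged.

The residual has all the linear binders and occurrences, nested as before, so it is well typed. Each non-linear variable is either still used in the partial or is read by the residual. In the second case the partial uses it by returning it on the tape. Neither side mixes the two kinds of result, and the partial reads no linear variables. ∎

**Corollary 5.3.** Under the hypotheses of Theorem 5.1, let $e$ have $n$ input scalars and $m$ result scalars. Unzip $\mathcal J(e)$, run the partial, and run the transposed residual on $\ddot x$. This yields the results of $e$ and the product of its transposed Jacobian with $\ddot x$, with work at most $c\,\mathcal W[e]+m-n$.

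*Proof.* Apply Theorems 5.1, 5.2, and 4.1 in turn. ∎

## 6 Code Size

In a separate result, their Theorem 8.1, Radul et al. state that $\mathcal T$ grows code only linearly, counting variable references. This fails for TLetLin as published. The expression

$$\mathtt{let}\ (;\dot y_1)=\dot x_1\ \mathtt{in}\ \cdots\ \mathtt{let}\ (;\dot y_n)=\dot x_n\ \mathtt{in}\ (;\dot y_1,\dots,\dot y_n)$$

has size $O(n)$, but each of its $n$ lets produces a list $\ddot w$ of length $n-1$.

These lists only pass wires along, so we can remove them. Define a sequence of bindings $B(\dot e,\ddot r)$ that reads $\ddot r$ and binds $\ddot v$ for each free $\dot v$ of $\dot e$:

$$
\begin{aligned}
B(\mathtt{let}\ (;\dot v)=\dot e_1\ \mathtt{in}\ \dot e_2,\ \ddot r)&=B(\dot e_2,\ddot r),\ B(\dot e_1,\ddot v),\\
B(\mathtt{let}\ {\otimes}\dot v=\dot u\ \mathtt{in}\ \dot e_2,\ \ddot r)&=B(\dot e_2,\ddot r),\ \mathtt{let}\ (;\ddot u)={\otimes}\ddot v.
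\end{aligned}
$$

A non-linear binding stays in front of $B$ of its body. Every other form gives the single binding $\mathtt{let}\ (;\ddot v)=\ddot e$, with $\ddot e$ taken from the table. The variant $\mathcal T^\flat$ emits $B(\dot e,\ddot r)$ and then returns the cotangents of $\dot\Delta$. It treats function bodies in the same way.

We measure size by counting syntax nodes. As Radul et al. suggest, we name types by synonyms, so that an annotation has size 1. We add one convention: a call counts its results as well as its arguments.

**Theorem 6.1. The flat transpose has linear size.** Theorem 4.1 holds for $\mathcal T^\flat$. With size measured as above, $\mathcal T^\flat$ and $\mathcal U$ grow programs by at most a constant factor. So does $\mathcal J$, if its derivative rules have bounded size.

*Proof.* Lemma 4.2 holds by the same induction. The two halves of a `let` are still spliced along $\ddot v$, and the other cotangents simply stay in scope. Longer scopes are harmless because names are distinct. Claims 2 and 3 follow as before.

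Under $\mathcal T^\flat$, non-linear code is copied once, and each leaf, return, call, or unpacking yields code of proportional size. A $\mathrm{drop}(d)$ yields one zero or one $\mathrm{use}$ per free variable of $d$, where we define $\mathrm{use}$ as one function per type.

Under $\mathcal U$, each node yields code of proportional size. Each definition also lists its tape, which has at most one entry per variable or call in that definition. Under $\mathcal J$, each node again yields code of proportional size, and there is at most one dup per variable occurrence. ∎

## 7 Related Work

The languages, the cost model, the three transformations, and the three claims of Theorem 4.1 are due to Radul et al. [2023]. Theirs is the closest earlier proof. It establishes the claims by three inductions, whereas ours establishes one structural fact by induction and does its arithmetic at a single generic gate. Giusti and Pagani [2026] encode the same calculus in a linear λ-calculus, prove that the encoding preserves meaning and work, and show that unzipping is optional. Our argument needs no higher-order target language.

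Lemma 2.1 is classical in substance. Summing products over the branches of a network is the method of Tellegen [1952]. Bordewijk [1956] applied it to transposed networks, and Fettweis [1971] developed it for signal-flow graphs. Beaufays and Wan [1994] used flow-graph transposition to relate backpropagation algorithms.

That transposition changes the number of additions by outputs minus inputs belongs to the *transposition principle*. See Fiduccia [1973], Kaminski et al. [1988], and Bernstein's notes; Bostan et al. [2003] apply it to programs. Those results concern circuits and straight-line programs, rather than the typing and cost model of Linear B. What we add is the reduction in (2) and Lemma 4.2, which lets one count settle both quantitative claims.

The pairing of addition with duplication, and of zero with discarding, is central to graphical linear algebra [Bonchi et al. 2017]. Elliott [2018] and Elsman et al. [2022] compute adjoints compositionally in combinator languages. The flat sequence of Section 6 is the familiar reverse sweep of AD [Griewank and Walther 2008].

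## 8 Discussion and Future Work

**Why drop is charged.** The price of a gate is the net number of wires it removes. Charging for addition and $\mathrm{drop}$, but not for $\mathrm{dup}$ and zero, is exactly that price. The mirror instead pays for the wires that the original creates. The correction $L_{\rm out}-L_{\rm in}$ is the difference between the two totals.

**Control flow.** The circuit is drawn after the non-linear values are fixed. This suggests that the count would survive branching on those values. Such an extension would need new types and transposition rules, and we have not treated it.

## 9 Conclusion

Transposition in Linear B reverses the wires of a circuit. Totalling weights at the two ends of those wires proves both the work bound and the adjoint identity. With one free amendment to the rule for $\mathrm{drop}$, the pass that reverses the wires also proves that the result is well typed.
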